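# GAUSSIAN SHIFTS AND ENERGY ESTIMATES FOR FINITE-HORIZON BRIDGE RECOVERY

Claude

*Autonomous unpublished manuscript*

## Abstract

When the noise driving a diffusion bridge is rank deficient, the bridge control reveals only a projection of the gradient of the log Doob function. Finite-Horizon Bridge Control (FBC) reconstructs this gradient by least squares over a time window of length $h$. Its authors prove that the reconstruction is exact for affine dynamics and give conditions under which it yields a consistent control for nonlinear dynamics, with rate $h^{1/2}$ in the underdamped Langevin case. We give simpler proofs of all three statements under the same or weaker assumptions. Exact recovery follows by computing one mean in two ways. Consistency follows from one energy inequality. The Langevin rate follows from a linear ordinary differential equation, and improves to the sharp order $h^2$.

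## 1 Introduction

A diffusion conditioned on terminal information is steered by the control $v^\star=G^\top u^\star$, where $G$ is the diffusion matrix and the covector $u^\star$ is the gradient of the log Doob function. Control-consistency training (Howard et al., 2026) needs $u^\star$, which cannot be read off from $v^\star$ when $GG^\top$ is singular.

The paper *Finite-Horizon Control Consistency for Rank-Deficient Diffusion Bridges* (Anonymous, 2026), cited below as FBC, fits one covector to all the controls in a time window. Its main guarantee has three parts: exact affine recovery (its Theorem 4.3), nonlinear consistency (its Theorem 5.2), and an explicit Langevin rate (its Corollary 5.3). The proof of the last part rests on eleven other numbered results, including eigenvalue asymptotics for the Gramian, an Itô-isometry estimate, and a comparison of two transports.

Two observations shorten the argument. For affine dynamics, the Gramian is the covariance of a Gaussian vector, and the control moment is the mean of that vector under the bridge. For nonlinear dynamics, the error should be measured in the seminorm defined by the Gramian. The fit is stable in that seminorm, so the small eigenvalues never enter.

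This paper contributes the following.

- We prove exact affine recovery without the self-consistency theorem, and remove its interchange and integrability assumptions.
- We prove nonlinear consistency with one inequality that covers the regularized and unregularized estimators together.
- We replace the Langevin analysis by a short argument that applies to any constant diffusion matrix and linear auxiliary drift. It needs no controllability and gives the optimal power of $h$.

## 2 Related Work

**Score identities and self-consistency.** Expressing a Gaussian score through a posterior mean is Tweedie's formula (Efron, 2011). For linear diffusions it is the Cameron–Martin derivative formula (Da Prato & Zabczyk, 1992), which has nonlinear kinetic analogues (Guillin & Wang, 2011). Pidstrigach et al. (2025) and Aydın & Başar (2026) give Tweedie formulas for elliptic and degenerate bridges, respectively. Our affine proof applies this classical idea. Its closest precursor is Lehec (2013, Lemma 11), which identifies the mean control with the mean displacement for a Brownian reference. The self-consistency identity used in our nonlinear argument is due to Howard et al. (2026), and FBC observed that it holds at any rank. The pathwise adjoint we use is the lean adjoint of Domingo-Enrich et al. (2025).

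**Gramians and least squares.** Gramian nondegeneracy goes back to Kalman (1960), and its small-time rate to Seidman (1988). The lower bound in Proposition 5.1 is known for small times (Alphonse, 2020, Proposition 4.2); we include a short proof. Testing a normal equation against the error is standard in regularization theory (Engl et al., 1996). The $h^2$ rate parallels the boundary bias of local linear regression (Hastie & Loader, 1993). Our contribution is the use of these tools to prove and sharpen the three recovery statements, for which we know of no earlier proof besides FBC's.

## 3 Preliminaries

We keep the setting of FBC, writing $B$ for the Brownian motion and $H$ for the Doob function. The reference diffusion is

$$dX_r=b(r,X_r)\,dr+G(r,X_r)\,dB_r,\qquad X_r\in\mathbb R^n,\quad B_r\in\mathbb R^m.$$

For a terminal weight $F\ge0$, set

$$H(r,y)=\mathbb E_{\mathbb P}[F(X_T)\mid X_r=y],\qquad u^\star=\nabla\log H,\qquad v^\star=G^\top u^\star.$$

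For a pinned endpoint, take $H$ to be the transition density to that endpoint. Nothing below changes.

Fix an anchor $(s,x)$ and a time $t\in(s,T)$, and start the process at $X_s=x$. On the Brownian filtration, the bridge law is

$$\left.\frac{d\mathbb Q}{d\mathbb P}\right|_{\mathcal F_r}=\frac{H(r,X_r)}{H(s,x)},\qquad s\le r\le t.\tag{1}$$

We write $\mathbb E$ for expectation under $\mathbb Q$ and $|\cdot|$ for Euclidean and operator norms. We abbreviate $u_r=u^\star(r,X_r)$, $v_r=v^\star(r,X_r)$ and $G_r=G(r,X_r)$.

**Regularity.** We divide the assumptions of FBC's Appendix B.1 into two parts. As there, they concern only preterminal times and the state region in use.

- **(R1)** $H$ is positive and continuously differentiable.
- **(R2)** The reference equation has a $C^1$ flow with Jacobian $J_{t|r}=\partial X_t/\partial X_r$. The Markov identity for $H$ may be differentiated under the expectation, with an integrable integrand:

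$$\nabla H(r,y)=\mathbb E_{\mathbb P}\big[J_{t|r}^\top\nabla H(t,X_t)\mid X_r=y\big].$$

**Doob representation.** Under (R1),

$$dB_r=v_r\,dr+dB_r^\star,\qquad B^\star\text{ a }\mathbb Q\text{-Brownian motion}.\tag{2}$$

This standard fact is what makes $v^\star$ the bridge control, and it is part of FBC's setup (its equations (3)–(4)). It is Girsanov's theorem for the positive martingale $H(r,X_r)$, whose differential is $H(r,X_r)\,v_r\cdot dB_r$. That differential is valid without second derivatives of $H$ (Gozzi & Russo, 2006, Corollary 3.11 and Remark 3.5).

**Self-consistency.** Put $y=X_r$ in (R2), substitute $\nabla H=Hu^\star$, and divide by $H(r,X_r)$. Bayes' rule and (1) give the identity of Howard et al. (2026):

$$u_r=\mathbb E\big[J_{t|r}^\top u_t\mid\mathcal F_r\big].\tag{3}$$

We need it only for the explicit rates.

## 4 Finite-Horizon Recovery

### 4.1 The Recovery Map

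FBC splits the drift as $b=a+c$ and transports the noise directions along the auxiliary drift $a$:

$$\dot\Phi_r=\nabla a(r,X_r)\Phi_r,\qquad \Phi_s=I,\qquad Z_r=\Phi_r^{-1}G_r.$$

For $0<h\le t-s$, the Gramian, control moment and mismatch are

$$W_h=\mathbb E\int_s^{s+h}Z_rZ_r^\top\,dr,\qquad m_h=\mathbb E\int_s^{s+h}Z_rv_r\,dr,\qquad \delta_h=m_h-W_hu_s.$$

For a ridge parameter $\varepsilon\ge0$, the recovered covector and control are

$$\widehat u_{h,\varepsilon}=(W_h+\varepsilon I)^\dagger m_h,\qquad \widehat v_{h,\varepsilon}=G_s^\top\widehat u_{h,\varepsilon},$$

where $\dagger$ denotes the Moore–Penrose inverse. Our $W_h,m_h,\delta_h,\widehat v_{h,\varepsilon}$ are FBC's $\overline W_h^a,\overline r_h^a,b_h^a,\overline v^a_{h,\varepsilon}$.

### 4.2 Affine Recovery by a Gaussian Shift

Suppose $dX_r=(A_rX_r+f_r)\,dr+G_r\,dB_r$ with deterministic coefficients. Take $a=b$ and $h=t-s$, so that $\Phi_r$ and $Z_r$ are deterministic.

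**Theorem 4.1** (Exact recovery; FBC Theorem 4.3 and Corollary B.1)**.** *Assume (R1). Then $\int_s^tZ_rv_r\,dr$ is $\mathbb Q$-integrable and $m_h=W_hu_s$. In particular, if $W_h\succ0$, then*

$$u^\star(s,x)=W_h^{-1}\,\mathbb E\int_s^tZ_r\,v^\star(r,X_r)\,dr.$$

*If only $\operatorname{Range}G_s\subseteq\operatorname{Range}W_h$ holds, then still $\widehat v_{h,0}=v^\star(s,x)$.*

Both $m_h$ and $W_hu_s$ are the bridge mean of $\int_s^tZ_r\,dB_r$, the first by (2) and the second by Tweedie's formula. Appendix A.1 gives the proof. FBC assumes in addition (R2) and the integrability of the control moment.

## 5 Short-Window Geometry and Consistency

For nonlinear dynamics the mismatch need not vanish. We first describe the Gramian on short windows and then bound the error in the recovered control.

### 5.1 Gramian Geometry

**Proposition 5.1** (Gramian comparison)**.** *For every $A\in\mathbb R^{n\times n}$ and $h_0>0$ there is $K\ge1$ such that, for all $G\in\mathbb R^{n\times m}$, $z\in\mathbb R^n$ and $0<h\le h_0$,*

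$$K^{-1}S_h(z)\le\int_0^h\big|(e^{-\tau A}G)^\top z\big|^2d\tau\le KS_h(z),\qquad S_h(z)=\sum_{j=1}^{n}h^{2j-1}\big|(A^{j-1}G)^\top z\big|^2.$$

The rates below use only the first term, $h|G^\top z|^2$, of the lower bound. The full statement also gives FBC's controllability and layer-scaling theorems (Appendix A.2).

### 5.2 Consistency by an Energy Estimate

**Theorem 5.2** (Consistency; FBC Theorem 5.2)**.** *Suppose $W_h$ and $m_h$ exist and $\operatorname{Range}G_s\subseteq\operatorname{Range}W_h$. Put $\Gamma_h=|W_h^{\dagger/2}G_s|^2$ and $\beta_h=|W_h^{\dagger/2}\delta_h|$. Then, for every $\varepsilon\ge0$,*

$$|\widehat v_{h,\varepsilon}-v_s|\le\sqrt{\Gamma_h}\,\big(\beta_h+\sqrt\varepsilon\,|u_s|\big).$$

*Consequently, if $\Gamma_h=O(h^{-\alpha})$ and $\beta_h=O(h^\zeta)$, then*

$$|\widehat v_{h,\varepsilon_h}-v_s|=O\Big(h^{\zeta-\alpha/2}+\sqrt{\varepsilon_h/h^\alpha}\Big),$$

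*which tends to zero when $\zeta>\alpha/2$ and $\varepsilon_h=o(h^\alpha)$.*

This theorem allows state-dependent diffusion and nonlinear auxiliary drift. When the transport is deterministic, the estimator depends only on the mean control, and explicit rates follow.

**Theorem 5.3** (Explicit rates)**.** *Assume (R1) and (R2). Let $G$ and $A=\nabla a$ be constant, and suppose that $|\nabla b(r,X_r)|\le L$ on $[s,t]$, $\mathbb Q$-almost surely. Set $k=2$ if $\nabla c\,G=0$, and $k=1$ otherwise. There is a constant $C$ such that, for all $0<h\le t-s$ and $\varepsilon\ge0$,*

$$|\widehat v_{h,\varepsilon}-v_s|\le C\Big(h^k+\sqrt{\varepsilon/h}\Big).$$

For underdamped Langevin dynamics, FBC takes

$$a(q,p)=(p,-\gamma p),\qquad c(q,p)=(0,-\nabla V(q)),\qquad G=(0,\sigma I)^\top.\tag{4}$$

**Corollary 5.4** (Langevin rate; strengthens FBC Corollary 5.3)**.** *For the system (4), assume (R1), (R2), and $|\nabla^2V(q_r)|\le L_2$ on $[s,t]$, $\mathbb Q$-almost surely. Then*

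$$|\widehat v_{h,\varepsilon}-v_s|\le C\Big(h^2+\sqrt{\varepsilon/h}\Big).$$

FBC obtains $h^{1/2}$ in place of $h^2$, assuming also that $v^\star$ and $\nabla u^\star G$ are bounded along the bridge. It bounds $|\delta_h|$ by $O(h^{5/2})$ and then divides by $\lambda_{\min}(W_h)^{1/2}\asymp h^{3/2}$. Appendix A.4 obtains $\beta_h=O(h^{5/2})$ directly.

## 6 Examples and Comparison

### 6.1 Sharpness

**Second order.** In (4), take one position coordinate, $\gamma=0$, $\sigma=1$, $V(q)=q^2/2$, and $F=\exp(q\sin T+p\cos T)$. Since $d(q_r\sin r+p_r\cos r)=\cos r\,dB_r$, we have $u^\star=(\sin r,\cos r)$ and $v^\star=\cos r$. At $s=0$ we have $Z_r=(-r,1)^\top$, and inverting the $2\times2$ Gramian gives

$$\widehat v_{h,0}=\int_0^h\Big(\frac4h-\frac{6r}{h^2}\Big)\cos r\,dr=1+\frac{h^2}{12}+O(h^4).$$

Since $v_0=1$, the exponent in Corollary 5.4 cannot be increased, even under FBC's stronger assumptions.

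**First order.** Take $dX_r=X_r\,dr+dB_r$, $a=0$, $F(y)=\exp(e^{-T}y)$, and $s=0$. Then $v_r=e^{-r}$ and $\widehat v_{h,0}=(1-e^{-h})/h=1-h/2+O(h^2)$. Thus $k=1$ is optimal in general when $\nabla c\,G\ne0$.

### 6.2 Comparison of the Proofs

Table 1 lists what each proof uses. FBC's proofs of the first two statements are already short, so the saving in length there is modest. The largest saving is in the third, where Itô's formula for $u^\star$, the second (random) Gramian, and all eigenvalue asymptotics disappear.

*Table 1: Ingredients of the proofs. Numbers in the first two columns refer to FBC.*

| Statement | Proof in FBC | Proof here |
|---|---|---|
| Theorem 4.3 | Differentiation through the flow, Theorem 4.1 at every intermediate time, conditional Fubini | One Gaussian shift and (2) |
| Theorem 5.2 | Separate cases $\varepsilon=0$ and $\varepsilon>0$, range projectors, two spectral bounds | One energy inequality |
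| Corollary 5.3 | Theorems 4.1, 5.1, 5.2, B.2; Corollaries B.3, B.4, B.5, B.7; Lemma B.8; Propositions B.6, B.9 | The same inequality, Proposition 5.1, identity (3), one linear ODE |

## 7 Conclusion

Exact affine recovery is an instance of Tweedie's formula, and nonlinear consistency is the stability of least squares in its own seminorm. These observations prove FBC's recovery guarantees with fewer steps and assumptions, and they identify $h^2$ as the optimal Langevin window error. Like the statements they reprove, our results concern the population estimator built from the exact control. They make no claim about convergence of the training algorithm.

## A Proofs

The proofs follow the order of the main text and invoke no lemma or theorem of FBC.

### A.1 Affine Recovery

**Proof of Theorem 4.1.** Write $W=W_h$ and $N=\int_s^tZ_r\,dB_r$, so that $N\sim\mathcal N(0,W)$ under $\mathbb P$. The solution started from $y$ at time $s$ is $X_t=\Phi_t(y+N)+\mu$, with $\mu$ deterministic and independent of $y$. Hence $H(s,y)=\mathbb E_{\mathbb P}\,g(y+N)$, where $g(\xi)=H(t,\Phi_t\xi+\mu)\ge0$.

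The weight $e^{\theta\cdot N-\theta^\top W\theta/2}$ shifts the Gaussian law of $N$ by $W\theta$. By (1),

$$\mathbb E\,e^{\theta\cdot N}=\frac{\mathbb E_{\mathbb P}[g(x+N)\,e^{\theta\cdot N}]}{H(s,x)}=e^{\theta^\top W\theta/2}\,\frac{H(s,x+W\theta)}{H(s,x)}.$$

This moment generating function is finite near $\theta=0$. Therefore $N$ is $\mathbb Q$-integrable, and its mean is the gradient at zero, namely $Wu_s$.

By (2), $N=\int_s^tZ_rv_r\,dr+\int_s^tZ_r\,dB_r^\star$, and the last term is a centered Gaussian under $\mathbb Q$. So the first term is integrable and $m_h=Wu_s$.

Finally, $W^\dagger W$ is the identity if $W\succ0$, and $G_s^\top W^\dagger W=G_s^\top$ under the range condition. This gives both recovery formulas. □

### A.2 Gramian Comparison

**Proof of Proposition 5.1.** Let $\xi^n+\chi_1\xi^{n-1}+\dots+\chi_n$ be the characteristic polynomial of $-A$. By Cayley–Hamilton, each component of $\theta\mapsto(e^{-h\theta A}G)^\top z$ solves

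$$f^{(n)}+h\chi_1f^{(n-1)}+\dots+h^n\chi_nf=0.\tag{5}$$

Consider the solution of (5) with initial data $y=(f(0),\dots,f^{(n-1)}(0))$. The integral $\int_0^1f^2$ is continuous in $(h,y)$ and positive for $y\ne0$, including at $h=0$. On the compact set $[0,h_0]\times\{|y|=1\}$ it therefore lies in some interval $[K^{-1},K]$. By homogeneity,

$$K^{-1}|y|^2\le\int_0^1f^2\,d\theta\le K|y|^2.$$

The $j$th derivative of $(e^{-h\theta A}G)^\top z$ at zero is $(-h)^j(A^jG)^\top z$. Sum over the components, multiply by $h$, and substitute $\tau=h\theta$. □

**Controllability and layer scaling.** The following consequences are not needed later. The Gramian has the same kernel as $S_h$, which is Kalman's criterion (FBC Theorem 5.1).

Next, let $\mathcal R_j=\operatorname{Range}[G,\dots,A^{j-1}G]$ with $\mathcal R_0=\{0\}$, and let $P_j$ project orthogonally onto $\mathcal R_j\cap\mathcal R_{j-1}^\perp$. The quadratic forms $\sum_{i\le j}|(A^{i-1}G)^\top z|^2$ and $\sum_{i\le j}|P_iz|^2$ both have kernel $\mathcal R_j^\perp$, so they are comparable. Multiply them by $h^{2j-1}$ and sum over $j\le n$. Since $\sum_{j=i}^nh^{2j-1}\asymp h^{2i-1}$ for $h\le1$, we get

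$$S_h(z)\asymp\sum_{i=1}^n h^{2i-1}|P_iz|^2.$$

With Proposition 5.1, this is the matrix inequality of FBC Theorem B.2. Its eigenvalue statements follow by the min–max principle.

### A.3 The Energy Inequality

Define the seminorm $\|\cdot\|_h$ by

$$\|z\|_h^2=z^\top W_hz=\mathbb E\int_s^{s+h}|Z_r^\top z|^2\,dr.$$

**Lemma A.1** (Energy inequality)**.** *Let $\kappa,\beta\ge0$ satisfy $|G_s^\top z|\le\kappa\|z\|_h$ and $|\delta_h\cdot z|\le\beta\|z\|_h$ for all $z$. Then, for every $\varepsilon\ge0$,*

$$|\widehat v_{h,\varepsilon}-v_s|\le\kappa\big(\beta+\sqrt\varepsilon\,|u_s|\big).$$

*Proof.* The second hypothesis gives $\delta_h\perp\ker W_h$, so $m_h\in\operatorname{Range}W_h$. Thus the error $d=\widehat u_{h,\varepsilon}-u_s$ satisfies $(W_h+\varepsilon I)d=\delta_h-\varepsilon u_s$, even when $\varepsilon=0$. Set $D=(\|d\|_h^2+\varepsilon|d|^2)^{1/2}$ and take the inner product with $d$:

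$$D^2=\delta_h\cdot d-\varepsilon\,u_s\cdot d\le\big(\beta+\sqrt\varepsilon\,|u_s|\big)D.$$

The claim follows because $|G_s^\top d|\le\kappa D$. □

**Proof of Theorem 5.2.** If $W_hz=0$, then $Z_r^\top z=0$ almost everywhere, so $z\cdot\delta_h=0$. Hence $\delta_h$, like the columns of $G_s$, lies in $\operatorname{Range}W_h$. For $y$ in this range,

$$|y\cdot z|=|W_h^{\dagger/2}y\cdot W_h^{1/2}z|\le|W_h^{\dagger/2}y|\,\|z\|_h.$$

Taking $y=\delta_h$, and $y=G_s\eta$ with $|\eta|=1$, shows that Lemma A.1 applies with $\beta=\beta_h$ and $\kappa=\sqrt{\Gamma_h}$. □

### A.4 Explicit Rates

**Proof of Theorem 5.3.** Here $Z_r=e^{-(r-s)A}G$ is deterministic. Proposition 5.1 with $h_0=t-s$ gives the first hypothesis of Lemma A.1 with $\kappa=\sqrt{K/h}$. It remains to prove the second with $\beta=Ch^{k+1/2}$. Throughout, $C$ denotes deterministic constants independent of $r$, $h$ and $\varepsilon$.

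Let $\lambda_r=J_{t|r}^\top u_t$. Since $G$ is constant, the Jacobian solves an ordinary differential equation along each path, and

$$\dot\lambda_r=-\nabla b(r,X_r)^\top\lambda_r.$$

Gronwall's inequality gives $|\lambda_r|\le C|\lambda_s|$, and $\mathbb E|\lambda_s|<\infty$ by (R2) and (1). By (3), $\mathbb Eu_r=\mathbb E\lambda_r$ and $\sup_r\mathbb E|u_r|<\infty$.

Now put $w_r=\lambda_r-e^{-(r-s)A^\top}\lambda_s$. Then

$$\dot w_r=-A^\top w_r-\nabla c(r,X_r)^\top\lambda_r,\qquad w_s=0.\tag{6}$$

Since $|\nabla c|\le L+|A|$ along the path, Gronwall's inequality gives $|w_r|\le C(r-s)|\lambda_s|$. If $\nabla c\,G=0$, multiplying (6) by $G^\top$ leaves $G^\top\dot w_r=-G^\top A^\top w_r$, and one more integration gains a factor $r-s$. In both cases,

$$|G^\top w_r|\le C(r-s)^k|\lambda_s|.$$

The mean residual $e_r:=\mathbb Ev_r-Z_r^\top u_s$ equals $\mathbb E[G^\top w_r]$, so $|e_r|\le C(r-s)^k$. Fubini's theorem and Cauchy–Schwarz now give

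$$|\delta_h\cdot z|=\left|\int_s^{s+h}(Z_r^\top z)\cdot e_r\,dr\right|\le\|z\|_h\left(\int_s^{s+h}|e_r|^2\,dr\right)^{1/2}\le Ch^{k+1/2}\|z\|_h.$$

Lemma A.1 bounds the error by $\sqrt{K/h}\,\big(Ch^{k+1/2}+\sqrt\varepsilon\,|u_s|\big)$, as required. □

**Proof of Corollary 5.4.** In (4), $G$ and $A=\nabla a$ are constant, and $|\nabla b|\le|A|+L_2$ along the bridge. The field $c$ depends only on $q$, while the columns of $G$ have no $q$ component, so $\nabla c\,G=0$. Theorem 5.3 applies with $k=2$. □
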